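# Barrier functions are optimal for a sampled perturbed integrator exactly when gain overestimation is forbidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbed integrator with positive scalar input gain, started at the origin, is to be kept in a ball of radius $\varepsilon$ using exact, uniformly spaced samples. The controller is told neither the perturbation bound $d$ nor the product of the sampling period and the gain bound. It is asked how large this product may be, as a continuous nonincreasing function $h(d)$. If the control may never exceed $d$, a causal controller exists if and only if $\int_0^\infty h\le\varepsilon$. In the case of equality, an explicit barrier function minimizes the worst-case error for all $d$ simultaneously. If the control may reach $\lambda d$ with $\lambda>1$, this optimality is lost for large $d$. A controller with memory then attains $h(d)=A/(d\ln d)$, and the critical value of $A$ is computed. No memoryless controller attains this law for any $A>0$. With an unlimited actuator, the critical law is $\varepsilon\ln\ln d/(d\ln d)$. The standard barrier function, in comparison, is restricted to order $d^{-2}$.

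*Key words:* sliding-mode control; adaptive control; sampled-data systems; fundamental limitations.

## 1 Introduction

Barrier function-based adaptive sliding-mode controllers (BFASMC) [1] and funnel controllers [2] keep an error inside a predefined set without using bounds on the perturbation or on the input gain. Ovalle, Gonzalez, Fridman and Haimovich [3] showed that no controller retains this property under sampling. They therefore posed a discretization task: given a control law, find a sampling period $\tau$ suited to the perturbations that it must withstand. For the barrier function of [1], with width $\varepsilon$, gain bound $g_2$ and perturbation bound $d$, their invariance argument [3, proof of Prop. 9] leads to
$$g_2\tau<\varepsilon/(1+d)^2 .$$

A linear controller tuned to $g_2\tau$ needs only $g_2\tau<\varepsilon/d$. The gap raises a question. Is the quadratic growth of the sampling rate a cost of adaptation, of barrier functions, or of this particular barrier function? This paper answers it by studying which relations between $\tau$ and $d$ a single controller can achieve.

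The closest results on discrete implementations fall into three groups.

- **Discretization of a given barrier.** Besides [3], Berger, Gernandt and Mitra [4] give a sufficient step size for the explicit Euler scheme of a funnel-controlled system. It also decays quadratically with the bound on the drift.
- **Design from known bounds.** The sampled-data funnel controller of [5] covers a larger class of plants, but its gain is computed from bounds on the dynamics. The need for some upper bound on the input gain under sampling was shown in [6].
- **Event triggering.** The controller of [7] needs no such bounds. It obtains predefined performance by monitoring the error continuously, which uniform sampling does not allow.

The sampling conditions in these works are sufficient conditions for particular controllers. Here, constructions are matched by converse results for all causal controllers, or for all memoryless ones. This viewpoint follows the study of feedback capability in [8] and the exact minimax peak found in [9] for a plant with an unknown pole.

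For the plant described in Section 2, the contributions are as follows.

- A proof that the quadratic law is a true limitation of the standard barrier function (Proposition 2).
- An exact solvability condition when overestimation is forbidden, and the optimality of barrier functions among all causal controllers in that case (Theorem 1).
- Relations between width, sampling law and actuator capacity, with and without memory, that are tight up to an explicit additive term (Theorems 2 and 4).
- The resulting limits for large perturbations, which show that memory outperforms every barrier function as soon as any overestimation factor $\lambda>1$ is allowed (Theorems 3 and 5).

To illustrate, consider the law $g_2\tau\le A/\big(d\ln d\,(\ln\ln d)^p\big)$. It is attainable for some $A>0$ and all large $d$ exactly in the following cases.

| Bound on the control | Memoryless (or barrier) controllers | All causal controllers |
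|---|---|---|
| $d$ | $p>1$ | $p>1$ |
| $\lambda d$, $1<\lambda<\infty$ | $p>1$ | $p\ge0$ |
| none | $p>0$ | $p\ge-1$ |

## 2 Motivation Example

### 2.1 Considered System

Consider
$$\dot x=g(t,x)\big(u+\delta(t,x)\big),\qquad x(t),u(t)\in\mathbb R^n, \tag{1}$$
with scalar $g$. The case $n=1$ is that of [3]. The norm $|\cdot|$ is Euclidean, $\nu$ is a fixed unit vector, and $a_+=\max\{a,0\}$.

**Assumption 1.** The functions $g$ and $\delta$ are measurable in $t$ and continuous in $x$, with $0<g\le g_2$ and $|\delta|\le d$.

Let $t_k=k\tau$, $x_k=x(t_k)$, and $u(t)=u_k$ on $[t_k,t_{k+1})$. Integrating (1) gives, for $t\in[t_k,t_{k+1}]$,
$$|x(t)-x_k-su_k|\le sd,\qquad s=\int_{t_k}^t g\ \in[0,g_2\tau]. \tag{2}$$

A *controller* is any sequence of maps $u_k=\eta_k(x_0,\dots,x_k)$. No regularity is required. It is *memoryless* if $u_k=\eta(x_k)$.

### 2.2 Barrier Functions and Sampling Laws

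Fix $\varepsilon>0$. A *barrier controller* is a memoryless controller
$$u_k=-K(|x_k|)\,x_k/|x_k|,$$
where $K:[0,\varepsilon)\to[0,\infty)$ is continuous, nondecreasing and unbounded, with $K(0)=0$. Here and below, $0/|0|=0$. The values of the control for $|x_k|\ge\varepsilon$ play no role and may be fixed arbitrarily. The standard choice [1], [3] is
$$K(r)=r/(\varepsilon-r). \tag{3}$$

A *specification* $(h,c)$ on $[d_0,\infty)$, with $d_0\ge0$, consists of two functions:

- a *sampling law* $h$, which is positive, continuous and nonincreasing;
- a *capacity* $c$, which is continuous and nondecreasing with $c(d)\ge d$, or else identically $\infty$.

A closed-loop solution has *level* $d$ if $x(0)=0$ and the plant satisfies Assumption 1 with $g_2\tau\le h(d)$.

**Problem 1.** Find one controller that *meets* $(h,c)$: for every $d\ge d_0$, every solution of level $d$ satisfies
$$|x(t)|<\varepsilon\quad\text{for all }t\ge0,\qquad |u_k|\le c(d)\quad\text{for all }k.$$

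The capacity $c(d)=d$ forbids overestimation, and $c(d)=\lambda d$ allows it by a factor $\lambda$.

**Remark 1.** Only the product $g_2\tau$ matters. Problem 1 thus describes a digital controller that does not know $g_2$, and equally a control law fixed before $\tau$ is chosen. If $g_2\tau$ is known, the problem is trivial. By (2), the law $u_k=-x_k/(g_2\tau)$ then gives $|x|\le g_2\tau d$ and $|u_k|\le d$.

### 2.3 Limitation of the Standard Barrier Function

Fix a controller. Given points $0=y_0,y_1,\dots,y_N$, let $u_k=\eta_k(y_0,\dots,y_k)$. The sequence is called *$d$-feasible* if
$$|y_{k+1}-y_k|\le h(d)\big(d-|u_k|\big)\qquad\text{for all }k<N.$$

**Lemma 1.** Let $d\ge d_0$.

(i) Suppose that $g_2\tau\le h(d)$ and $u_k=-vx_k/|x_k|$, with $0\le h(d)v\le|x_k|$. Then
$$|x(t)|\le|x_k|+h(d)(d-v)_+\qquad\text{on }[t_k,t_{k+1}].$$

(ii) A $d$-feasible sequence consists of the first samples of a solution of level $d$. In particular, if the controller meets $(h,c)$, then $|y_N|<\varepsilon$ and $|u_N|\le c(d)$.

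(iii) If a controller meets $(h,\infty)$, then $2\varepsilon/h$ is a capacity and the controller meets $(h,2\varepsilon/h)$.

*Proof.* (i) Since $sv\le|x_k|$, inequality (2) gives $|x(t)|\le|x_k|+s(d-v)$.

(ii) Take $g\equiv h(d)/\tau$, and $\delta=(y_{k+1}-y_k)/h(d)-u_k$ on $[t_k,t_{k+1})$.

(iii) From any sample of a solution of level $d$, continue with $g=h(d)/\tau$ and a constant $\delta$ of norm $d$ aligned with $u_k$. Then $h(d)(|u_k|+d)=|x_{k+1}-x_k|<2\varepsilon$. Hence both $|u_k|$ and $d$ are below $2\varepsilon/h(d)$. ∎

All converse results below rest on (ii) and (iii). They therefore hold even when the input gain is known to be constant.

**Proposition 2.** Let $d\ge1$ and $g\tau\equiv4\varepsilon/(1+d)^2$. Under the barrier function (3), some perturbation with $|\delta|\le d$ drives the state from $0$ to $|x|=\varepsilon$.

*Proof.* Put $h(d)=g\tau$ and $r=\varepsilon(d-1)/(d+1)$. On $[0,r]$ one has $K\le(d-1)/2$. Thus, from any point of the segment $[0,r]\nu$, every step of length at most $h(d)(d+1)/2=\varepsilon-r$ is $d$-feasible. Finitely many such steps reach $r\nu$, and one more reaches $\varepsilon\nu$. ∎

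A sharper analysis of (3) can therefore gain at most a factor of four. A better order requires a different controller.

## 3 Predefined Performance without Overestimation

In this section $c(d)=d$ and
$$H(d)=\int_{d_0}^d h(m)\,\mathrm dm .$$
A controller that may not overestimate can raise its control only after the state has moved enough to justify the increase. The next result adds up these movements.

**Proposition 3.** If a controller meets $(h,c)$, then, for every $d>d_0$, the supremum of $|x_k|$ over all $k$ and all solutions of level $d$ is at least $H(d)$.

*Proof.* Fix $\Delta>0$, and put $y_k=k\Delta\nu$ and $m_0=d_0$. As long as $h(d)(d-m_k)\ge\Delta$, use the intermediate value theorem to choose $m_{k+1}\in(m_k,d]$ with
$$h(m_{k+1})(m_{k+1}-m_k)=\Delta. \tag{4}$$
The increments $m_{k+1}-m_k$ lie between $\Delta/h(d_0)$ and $\Delta/h(d)$. The construction therefore stops at an index $N$ with $d-m_N<\Delta/h(d)$.

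We claim that $(y_0,\dots,y_k)$ is $m_k$-feasible for every $k\le N$, so that $|u_k|\le m_k$ by Lemma 1(ii). This is trivial for $k=0$. If it holds up to $k<N$, then $|u_j|\le m_k$ for all $j\le k$. By (4), $\Delta\le h(m_{k+1})(m_{k+1}-|u_j|)$ for these $j$, which is the claim for $k+1$.

For $j<N$ it follows that $\Delta\le h(d)(d-m_j)\le h(d)(d-|u_j|)$. Hence $(y_0,\dots,y_N)$ is also $d$-feasible. Finally,
$$|y_N|=\sum_{k<N}h(m_{k+1})(m_{k+1}-m_k)$$
is a Riemann sum that tends to $H(d)$ as $\Delta\to0$. ∎

**Theorem 1.** Let $d_0=0$ and $c(d)=d$. Problem 1 is solvable if and only if
$$\int_0^\infty h(m)\,\mathrm dm\le\varepsilon, \tag{5}$$
and it is then solved by a barrier controller.

If equality holds in (5), one can take $K=H^{-1}$. This controller renders the ball $|x|\le H(d)$ positively invariant whenever $|\delta|\le d$ and $g_2\tau\le h(d)$. No controller meeting the specification has a smaller worst-case peak of $|x|$ at any level $d$.

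*Proof.* Necessity of (5) follows from Proposition 3.

Suppose that equality holds. Then $H$ is an increasing bijection from $[0,\infty)$ onto $[0,\varepsilon)$, so $K=H^{-1}$ defines a barrier controller. Let $|x_k|=H(m)$ with $m\le d$. Then $|u_k|=m\le d$, and $h(d)m\le H(m)$ because $h$ is nonincreasing. Lemma 1(i) gives, on $[t_k,t_{k+1}]$,
$$|x(t)|\le H(m)+h(d)(d-m)\le H(d)<\varepsilon .$$
This proves invariance and the bound on the control. Optimality of the peak is Proposition 3.

If (5) is strict, apply the construction to the larger sampling law $\varepsilon h/H(\infty)$. ∎

**Remark 2.** Every convex $C^1$ barrier function with $K'(0)>0$ arises in Theorem 1, from $h(d)=1/K'(K^{-1}(d))$. Choosing such a function amounts to distributing a fixed area $\varepsilon$ over the possible perturbation bounds. Condition (5) plays the role that Kraft's inequality plays in unbounded search [10].

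For (3) one obtains $h(d)=\varepsilon/(1+d)^2$, the bound found in [3]. Its area is exactly $\varepsilon$. Without overestimation, no causal controller can improve this sampling law at one value of $d$ without worsening it at another.

**Remark 3.** For $n=1$, the controller $K=H^{-1}$ is free of chattering in a quantitative sense. Let $\delta_k$ be the $g$-weighted mean of $\delta$ on $[t_k,t_{k+1}]$. Since $K'\le1/h(d)$ on $[0,H(d)]$, a solution of level $d$ has $u_{k+1}=u_k-a_k(u_k+\delta_k)$ with $a_k\in[0,1]$. Hence
$$|u_{k+1}-u_k|\le|u_k+\delta_k|-|u_{k+1}+\delta_{k+1}|+|\delta_{k+1}-\delta_k| .$$
On summing, the variation of $(u_k)$ exceeds that of $(\delta_k)$ by at most $|\delta_0|$.

## 4 Barrier Functions with Overestimation

### 4.1 Width, Sampling Law and Capacity

Let $d_0>0$ and let $c$ be finite. A *chain* is a finite sequence $m_0,\dots,m_N$ with $m_0\ge d_0$ and $m_i>c(m_{i-1})$. For $1\le i\le j\le N$, put
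$$\Delta_{ij}=h(m_j)\big(m_j-c(m_{i-1})\big)>0 .$$
This is the displacement that a perturbation of level $m_j$ can force in one step against any control allowed at level $m_{i-1}$. Define
$$S=\sup_{\text{chains}}\sum_{i=1}^N\Delta_{ii},\qquad \sigma=\sup_{d\ge d_0}h(d)c(d).$$

**Theorem 2.** If a memoryless controller meets $(h,c)$, then $\varepsilon\ge S$. If $\varepsilon>S+2\sigma$, then a barrier controller meets $(h,c)$.

*Proof.* *Necessity.* Fix a chain, and let $r_0=0$ and $r_i=r_{i-1}+\Delta_{ii}$. We show by induction that each point of $[0,r_i]\nu$ ends an $m_i$-feasible sequence. This is trivial for $i=0$.

If it holds for $i-1$, Lemma 1(ii) gives $|\eta|\le c(m_{i-1})$ on $[0,r_{i-1}]\nu$. From that segment, every step of length at most $\Delta_{ii}$ is therefore $m_i$-feasible. For $r\le r_i$, finitely many such steps reach $\min\{r,r_{i-1}\}\nu$, and one more reaches $r\nu$. This completes the induction, and Lemma 1(ii) gives $r_N<\varepsilon$.

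*Sufficiency.* Let $S(d)$ be the supremum defining $S$, restricted to chains with $m_N\le d$. It is nondecreasing and tends to $S$. If $d>c(m)$, then $d$ can be appended to any chain ending at or below $m$. Hence
$$S(m)+h(d)\big(d-c(m)\big)_+\le S(d)\qquad(d_0\le m\le d). \tag{6}$$
The function
$$X(d)=2\sigma+S(d)+(\varepsilon-2\sigma-S)(1-d_0/d)$$
increases strictly to $\varepsilon$ and also satisfies (6). For $0\le r<\varepsilon$, set
$$\mu(r)=\inf\{m\ge d_0:X(m)\ge r\},\qquad K(r)=c(\mu(r))\min\{1,r/\sigma\}. \tag{7}$$
The function $\mu$ is nondecreasing, and it maps onto $[d_0,\infty)$ because $\mu(X(m))=m$. It is therefore continuous, and $K$ defines a barrier controller.

Consider a solution of level $d$, and suppose that $r=|x_k|\le X(d)$. Then $\mu(r)\le d$, so $K(r)\le c(d)$ and $h(d)K(r)\le r$. By Lemma 1(i), on $[t_k,t_{k+1}]$,
$$|x(t)|\le r+h(d)\big(d-K(r)\big)_+ .$$
There are three cases.

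- If $r\le\sigma$, the right side is at most $2\sigma\le X(d)$.
- If $r>\sigma$ and $\mu(r)=d$, it equals $r$.
- If $r>\sigma$ and $\mu(r)<d$, take $m\in(\mu(r),d)$. Then $r\le X(m)$, so $r+h(d)(d-c(m))_+\le X(d)$. Now let $m\downarrow\mu(r)$.

In each case $|x(t)|\le X(d)<\varepsilon$. Induction on $k$ finishes the proof. ∎

**Remark 4.** The necessity proof also covers time-varying laws $u_k=\eta_k(x_k)$ with $\eta_k(0)=0$. A feasible sequence can then wait at the origin, so the induction holds with sequences of every sufficiently large length.

### 4.2 Large Perturbations

A sampling law $h$ is called *attainable with factor* $\lambda\in[1,\infty]$ if, for some $d_0>0$, a controller meets the specification with $c(d)=\lambda d$ on $[d_0,\infty)$. Attainability is preserved when $d_0$ is increased or $h$ is decreased. Write $w(d)=d\,h(d)$.

**Theorem 3.**

(a) For $1\le\lambda<\infty$, a memoryless controller attains $h$ if and only if $\int^\infty h<\infty$.

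(b) For $\lambda=\infty$ and nonincreasing $w$, a memoryless controller attains $h$ if and only if
$$\int^\infty\frac{h(m)}{\ln\big(2+1/w(m)\big)}\,\mathrm dm<\infty. \tag{8}$$

In both cases a barrier controller can be used.

*Proof.* For a chain, write $w_i=w(m_i)$.

(a) Suppose that the integral is finite. Since $\Delta_{ii}\le\int_{m_{i-1}}^{m_i}h$, one has $S\le\int_{d_0}^\infty h$. Also $w(d)\le2\int_{d/2}^dh\to0$. Thus $S+2\sigma\to0$ as $d_0\to\infty$, and Theorem 2 applies.

Conversely, the chains $m_i=(2\lambda)^id_0$ have $\Delta_{ii}=w_i/2$ and $\int_{m_i}^{m_{i+1}}h\le2\lambda w_i$. Theorem 2 then gives $\int_{m_1}^\infty h\le4\lambda\varepsilon$.

(b) Let $\ell(w)=\ln(2+1/w)$, and let $I(a,b)$ be the integral in (8) taken over $[a,b]$. Since $w/\ell(w)$ increases with $w$,
$$\frac{w(b)}{\ell(w(b))}\ln\frac ba\ \le\ I(a,b)\ \le\ \frac{w(a)}{\ell(w(a))}\ln\frac ba. \tag{9}$$

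Suppose that $h$ is attained. By Lemma 1(iii), one may take $c=2\varepsilon/h$. The chains with $m_{i+1}=2c(m_i)$ satisfy $m_{i+1}/m_i=4\varepsilon/w_i\ge2$ and $\Delta_{ii}=w_i/2$. By (9), $I(m_i,m_{i+1})\le Mw_i$ with $M=1+|\ln4\varepsilon|/\ln2$. Theorem 2 gives $I(m_1,\infty)\le2M\varepsilon$.

Suppose now that (8) holds. Then $w\to0$. Take $d_0$ with $w(d_0)\le1/4$, and let $c(d)=d/\sqrt{w(d)}$, so that $\sigma=\sqrt{w(d_0)}$. In any chain $\Delta_{ii}\le w_i$, and the indices are of two kinds.

- If $w_i\le w_{i-1}/2$, then $w_i\le w_{i-1}-w_i$. These terms add up to at most $w(d_0)$.
- Otherwise $\ell(w_i)\le\ln(2+2/w_{i-1})\le2\ln(1/w_{i-1})\le4\ln(m_i/m_{i-1})$. By (9), $w_i\le4I(m_{i-1},m_i)$.

Hence $S\le w(d_0)+4I(d_0,\infty)$. Again $S+2\sigma\to0$ as $d_0\to\infty$, and Theorem 2 applies. ∎

## 5 Modifying the Adaptation

### 5.1 A Controller with Memory

A barrier controller infers the size of the perturbation from the current error alone. A controller with memory can also use the fact that the error grew in spite of the control that was applied.

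Let $d_0>0$, and let $c$ and $\sigma$ be finite. Replace (7) by
$$\begin{aligned}
u_k&=-v_k\,x_k/|x_k|,\qquad v_k=c(\mu_k)\min\{1,|x_k|/\sigma\},\\
\mu_k&=\min\big\{m\ge d_0:\ |x_{l+1}|-|x_l|\le h(m)(m-v_l)_+\ \text{ for all }l<k\big\}.
\end{aligned}\tag{10}$$
The set in (10) is closed. If it is empty, put $\mu_k=\mu_{k-1}$; the proof below shows that this never happens on a solution of any level. This is an increasing-gain adaptation, of the general kind discussed in [11]. Acting on a model consistent with past data is the set-membership principle used in [9], [12].

The quantity that takes the place of $S$ is
$$D=\sup_{\text{chains}}\ \sum_{i=1}^N\ \min_{i\le j\le N}\Delta_{ij}\ \le\ S.$$
The minimum appears because each recorded step must also be possible at every later level of the chain.

**Theorem 4.** If any controller meets $(h,c)$, then $\varepsilon\ge D$. If $\varepsilon>D+2\sigma$, then controller (10) meets $(h,c)$.

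*Proof.* *Necessity.* Fix a chain, and let $y_0=0$ and $y_i=y_{i-1}+(\min_{j\ge i}\Delta_{ij})\nu$. We claim that $(y_0,\dots,y_k)$ is $m_k$-feasible. This is trivial for $k=0$. If it holds for all indices below $k$, then $|u_{i-1}|\le c(m_{i-1})$ for $1\le i\le k$, and so
$$|y_i-y_{i-1}|\le\Delta_{ik}\le h(m_k)\big(m_k-|u_{i-1}|\big).$$
This proves the claim, and Lemma 1(ii) gives $|y_N|<\varepsilon$.

*Sufficiency.* Consider a solution of level $d$. If $\mu_k\le d$, then $v_k\le c(d)$ and $h(d)v_k\le|x_k|$. Lemma 1(i) gives
$$|x(t)|-|x_k|\le h(d)(d-v_k)_+\qquad\text{on }[t_k,t_{k+1}]. \tag{11}$$
By induction, $d$ belongs to the set in (10) for every $k$. Thus $\mu_k$ is nondecreasing, $\mu_k\le d$, and $|u_k|\le c(d)$.

Fix $k$, and let $p\le k$ be the last index with $|x_p|\le\sigma$. By (11), $|x_{p+1}|\le2\sigma$. Let $k_1<\dots<k_N$ be the indices $l\in(p,k]$ with $|x_{l+1}|>|x_l|$. Put $m_0=d_0$ and $m_i=\mu_{k_i+1}$. Then $v_{k_i}=c(\mu_{k_i})\ge c(m_{i-1})$. For $j\ge i$, the definition of $\mu_{k_j+1}$ yields
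$$0<|x_{k_i+1}|-|x_{k_i}|\le h(m_j)\big(m_j-c(m_{i-1})\big)_+ .$$
The case $j=i$ shows that $(m_i)$ is a chain. Minimizing over $j$ and summing over $i$ gives $|x_{k+1}|\le2\sigma+D$.

This argument uses $x_{k+1}$ only through (11). It therefore applies with any $x(t)$, $t\in[t_k,t_{k+1}]$, in its place. ∎

**Remark 5.** If $1/h$ is convex, each condition in (10) defines an interval containing the true level. Then $\mu_{k+1}$ is the larger of $\mu_k$ and the left endpoint of the newest interval. Only $\mu_k$ and the previous sample need to be stored.

**Remark 6.** Small perturbations are not neglected by taking $d_0>0$. Suppose that $|\delta|\le d<d_0$ and $g_2\tau\le h(d_0)$. On $|x|\le\sigma$, both (7) and (10) then reduce to $u_k=-bx_k$ with $b=c(d_0)/\sigma\le1/h(d_0)$. By (2), the ball $|x|\le d/b$ is invariant, and so $|u_k|\le d$.

### 5.2 Critical Sampling Laws

For $1<\lambda<\infty$, let $L(\theta)=\ln\frac{\lambda}{1-\theta}$ on $[0,1)$. The derivative of $\theta/L(\theta)$ has the sign of $L(\theta)-\theta/(1-\theta)$. This expression decreases strictly from $\ln\lambda$ to $-\infty$, so it has a unique zero $\theta_*\in(0,1)$. Define
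$$C(\lambda)=\int_0^{\theta_*}\frac{\mathrm d\theta}{L(\theta)}+(1-\theta_*)\ln\frac1{\theta_*}.$$

**Theorem 5.** Let $A>0$.

(a) For $1<\lambda<\infty$, the law $h(d)=A/(d\ln d)$ is attainable with factor $\lambda$ if $A<\varepsilon/C(\lambda)$. It is not attainable if $A>\varepsilon/C(\lambda)$.

(b) The law $h(d)=A\ln\ln d/(d\ln d)$ is attainable with factor $\infty$ if $A<\varepsilon$. It is not attainable if $A>\varepsilon$.

(c) Whatever the value of $A$, neither law is attainable with factor $1$, and neither is attainable by a memoryless controller with any factor.

*Proof.* For a chain, write $z_i=\ln m_i$.

(a) Let $d_0>1$. Since $\sigma=\lambda A/\ln d_0\to0$ as $d_0\to\infty$, Theorem 4 reduces the claim to the identity $D=A\,C(\lambda)$.

For $q\in(0,1]$, put
$$\theta(q)=\min\{q,\theta_*\},\qquad \Phi(q)=\frac{\theta(q)}{q\,L(\theta(q))}.$$
Thus $\Phi(q)=1/L(q)$ for $q\le\theta_*$, and $\Phi(q)=(1-\theta_*)/q$ for $q\ge\theta_*$. The function $\Phi$ is bounded, continuous and decreasing, with $\int_0^1\Phi=C(\lambda)$. By the choice of $\theta_*$,
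$$\theta\le q\,\Phi(q)L(\theta)\qquad\text{for }0\le\theta\le q,\ \theta<1. \tag{12}$$

Given a chain, let $T=z_N$, $q_i=z_i/T$ and $\theta_i=1-\lambda m_{i-1}/m_i\in(0,1)$. Then
$$z_i-z_{i-1}=L(\theta_i),\qquad \Delta_{ii}=\frac{A\theta_i}{z_i},\qquad \Delta_{iN}\le\frac AT=\frac{Aq_i}{z_i}.$$
Apply (12) with $\theta=\min\{\theta_i,q_i\}$. Since $L$ is increasing,
$$\min_j\Delta_{ij}\le A\,\Phi(q_i)(q_i-q_{i-1}).$$
As $\Phi$ is decreasing, summation gives $D\le A\,C(\lambda)$.

For the reverse inequality, fix a large $T$. Build a chain downward from $z_N=T$ by $z_{i-1}=z_i-L(\theta(q_i))$, stopping just before the value would fall below $\ln d_0$. The steps lie in $(\ln\lambda,L(\theta_*)]$, so $q_0$ and the mesh of $(q_i)$ are $O(1/T)$. For this chain,
$$\Delta_{ii}=A\,\Phi(q_i)(q_i-q_{i-1})\le\frac AT,\qquad \Delta_{iN}\ge\frac AT\big(1-\lambda^{i-N}\big).$$
The function $1/h$ is convex, so $\{m:\Delta/h(m)\le m-\lambda m_{i-1}\}$ is an interval for every $\Delta>0$. Consequently,
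$$\min_j\Delta_{ij}=\min\{\Delta_{ii},\Delta_{iN}\}\ge\Delta_{ii}-\frac AT\lambda^{i-N}.$$
Summing and letting $T\to\infty$ gives $D\ge A\,C(\lambda)$.

(b) Let $d_0>e^e$ and $P(z)=z/\ln z$. Then $w(d)=A/P(\ln d)$ is decreasing. Since $P'(z)\ln z\to1$, the mean value theorem shows that, as $z\to\infty$,
$$b(z)/\ln z\to1\quad\Longrightarrow\quad P(z+b(z))-P(z)\to1. \tag{13}$$

Suppose that $A<\varepsilon$, and fix $\gamma\in(A/\varepsilon,1)$. For large $d_0$, the function $c(d)=d\ln d/(\ln\ln d)^2$ is a capacity, and $\sigma=A/\ln\ln d_0$. Apply (13) with $b(z)=\ln z-2\ln\ln z$. For large $d_0$, each link of a chain raises $P(z_i)$ by at least $\gamma$, so $N\le P(z_N)/\gamma$. Since $\Delta_{iN}\le w(m_N)=A/P(z_N)$, it follows that $D\le A/\gamma<\varepsilon$. Theorem 4 applies once $d_0$ is large enough.

Conversely, suppose that $h$ is attained. By Lemma 1(iii), one may take $c=2\varepsilon/h$. Fix $M>1$, and let $m_0=d_0$ and $m_i=Mc(m_{i-1})$. Then $z_i\to\infty$ and
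$$z_i-z_{i-1}=\ln\big(2\varepsilon MP(z_{i-1})/A\big).$$
By (13), $P(z_N)/N\to1$. Moreover, $\Delta_{ij}\ge(1-1/M)\,w(m_N)$ for $i\le j\le N$. Theorem 4 gives
$$\varepsilon\ge(1-1/M)\,\frac{AN}{P(z_N)}.$$
Letting $N\to\infty$ and then $M\to\infty$ yields $\varepsilon\ge A$.

(c) For both laws $\int^\infty h=\infty$, so Proposition 3 excludes the factor $1$. For both, $w$ is eventually decreasing and $\ln(2+1/w(d))\sim\ln\ln d$, so the integral in (8) diverges. Theorem 3(b) therefore excludes memoryless controllers. ∎

The table in Section 1 follows from Proposition 3 and Theorems 3 and 5.

## 6 Numerical Examples

The values in this section are evaluations of the formulas above.

### 6.1 An Exponential Barrier Function

The sampling law $h(d)=\varepsilon/\big((e+d)\ln^2(e+d)\big)$ has area $\varepsilon$. Theorem 1 associates with it the barrier function
$$K(r)=\exp\Big(\frac{\varepsilon}{\varepsilon-r}\Big)-e. \tag{14}$$
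The table lists sampling rates $1/\tau$, in units of $g_2/\varepsilon$, above which confinement holds without overestimation.

| $d$ | Standard barrier (3) | Barrier (14) | Known $g_2\tau$ (Remark 1) |
|---|---|---|---|
| $1$ | $4$ | $6.4$ | $1$ |
| $10$ | $121$ | $82$ | $10$ |
| $10^2$ | $1.0\times10^4$ | $2.2\times10^3$ | $10^2$ |
| $10^3$ | $1.0\times10^6$ | $4.8\times10^4$ | $10^3$ |
| $10^4$ | $1.0\times10^8$ | $8.5\times10^5$ | $10^4$ |

Although (14) has the stronger singularity, it needs far slower sampling for large perturbations. It is worse at $d=1$, and by Remark 2 some such loss is unavoidable.

### 6.2 A Finite Range of Perturbations

Suppose that $h(d)\ge a\varepsilon/d$ is wanted on a range $0<d_1\le d\le d_2$, without overestimation. Since $h$ is nonincreasing, its area over $[0,d_2]$ is at least $a\varepsilon(1+\ln(d_2/d_1))$. This value is reached by $h(d)=a\varepsilon/\max\{d,d_1\}$, and the area beyond $d_2$ can be any positive number. By Theorem 1, the requirement can be met if and only if
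$$a<\frac1{1+\ln(d_2/d_1)}.$$
Covering four decades thus costs a factor of about $10.2$ in sampling rate. The same ratio is known from online knapsack problems [13].

### 6.3 Effect of an Actuator Margin

One finds $C(1.1)\approx2.17$ and $C(2)\approx0.78$. The critical constant $A$ in Theorem 5(a) is therefore about $0.46\,\varepsilon$ for a margin of ten percent, and about $1.29\,\varepsilon$ for a doubled actuator. With no margin, no positive constant is possible.

## 7 Conclusions

For the perturbed integrator, the quadratic sampling requirement of BFASMC comes from the standard barrier function. The unavoidable cost of adaptation is only of logarithmic size. When overestimation is forbidden, the possible sampling laws are exactly those of area at most $\varepsilon$, and barrier functions realize all of them. When any overestimation factor above one is allowed, a controller with memory attains laws for large perturbations that are out of reach of every memoryless controller.

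The results assume relative degree one, a scalar input gain and exact measurements. Theorems 3 and 5 are asymptotic in the perturbation bound, and Theorem 5 does not decide the cases in which $A$ equals its critical value.
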